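# Sparse Moment Problems for Elliptic Equations without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-spike measure when the only available moments are integrals of solutions of a second-order elliptic equation. We show that moment accuracy $\xi$ still gives transportation error $O(\xi^{1/(2k-1)})$. This holds for every such equation with smooth coefficients, in every dimension $d\ge2$, with no separation assumption and no lower bound on the weights. The exponent is optimal and is the same as for ordinary moments. For the planar operators $\Delta+q$ with $q$ bounded, the constant does not depend on $k$. For the planar Laplace equation, a variant of Prony's method attains the bound from $2k$ moments, even with complex weights. As applications, we obtain the optimal stability exponent for locating point sources at a single frequency, and the minimax rate $n^{-1/(4k-2)}$ for von Mises–Fisher mixtures and location-scale Student mixtures.

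## 1 Background

The sparse moment problem asks for a measure $\vartheta=\sum_{i=1}^k w_i\delta_{y_i}$, given its moments up to an error $\xi$. When spikes may be arbitrarily close or arbitrarily light, the natural loss is the transportation distance. On the line, the moments of degree at most $2k-1$ determine a probability measure $\vartheta$ within $O(k\xi^{1/(2k-1)})$ [WY20]. The same exponent holds in higher dimensions [DWYZ20, FL22].

**Holomorphic moments.** Fan and Li [FL22] treat the plane as $\mathbb C$ and prove a moment-transportation inequality for complex spikes. Their inequality involves only the $2k$ numbers $\int z^j\,d\vartheta$, all of which are integrals of *harmonic* functions. Thus the separation-free guarantee survives when every test function must solve Laplace's equation. Their algorithm does not share this feature. It reads $\Theta(k^2)$ mixed moments $\int\bar z^iz^j\,d\vartheta$ and relies on nonnegative weights.

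**Elliptic moments.** This suggests the following question.

> Suppose we can measure $\int f\,d\vartheta$ only when $f$ solves a given elliptic equation $Lf=0$. Does accuracy $\xi$ still determine $\vartheta$ within $\xi^{1/(2k-1)}$, without separation?

The known proofs use polynomial interpolation, and they extend to $\mathbb C$ because holomorphic functions can be multiplied. Solutions of $\Delta f+f=0$ cannot. Moreover, equations of other types do change the answer. The solutions of $\partial_1\partial_2f=0$ cannot distinguish the two pairs of opposite corners of an axis-parallel rectangle. The heat equation can halve the exponent, as we recall below.

### 1.1 Applications and connections to prior work

**Locating point sources.** If $\vartheta$ is the source term of an elliptic equation, then the value of the field away from the sources is a moment of the above kind. Algebraic reconstruction methods exist for Laplace's equation [EH00] and for the three-dimensional Helmholtz equation [EN11]. Stability estimates appear in [Ves92, EE13] and, for inhomogeneous media, in [BLT21]. To our knowledge, these estimates depend on the separation or on the smallest source strength.

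**Learning mixture models.** Heinrich and Kahn [HK18] showed that the minimax rate for a mixture of $k$ densities $p_\theta$ is $n^{-1/(4k-2)}$ under *strong identifiability*, a linear independence condition on the $\theta$-derivatives of $p_\theta$. This condition fails whenever $p_\theta$ solves a second-order equation in $\theta$, and the failure can be costly [HN16]. Location-scale Gaussians solve the heat equation, and their rate is $n^{-1/(8k-4)}$ [NLRH26]. The Cauchy, Student and von Mises–Fisher densities solve elliptic equations. We are not aware of earlier sharp rates for these mixtures when the scales or concentrations are unknown.

## 2 Our Contributions

**The planar Laplace equation.** We first show that holomorphic moments suffice for an efficient algorithm, and we determine the error up to an absolute constant.

| Reference | Moments used | Weights | Error | Operations |
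|---|---|---|---|---|
| [FL22], Appendix B.2 | $2k$ holomorphic | complex | $O(k\xi^{1/(2k-1)})$ | no algorithm |
| [FL22], Algorithm 2 | $\Theta(k^2)$ mixed | nonnegative | $O(k\xi^{1/(4k-2)})$ | $O(k^3)$ |
| Theorem 4.1 | $2k$ holomorphic | complex | $\Theta(\xi^{1/(2k-1)})$ | $O(k^3)$ |

*Table 1: The planar problem without separation. Both algorithms also factor one polynomial approximately.*

**Our techniques:** We keep the ridge regression of [FL22], but use it to approximate the Cauchy transform of $\vartheta$ by a rational function. The approximation is accurate outside a lemniscate, as in the theory of Padé approximants [Pom73]. By a theorem of Pólya, a randomly shifted grid misses this lemniscate. We can therefore read off the mass of each grid cell by a contour integral. Combining the lemniscate bound with a Carleman estimate gives a constant independent of $k$ for every planar operator $\Delta+q$ with $q$ bounded (Theorem 5.1).

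**General elliptic equations.** Our main result answers the question of Section 1.

**Theorem 2.1 (informal).** *Let $L$ be a second-order elliptic operator with smooth coefficients in dimension $d\ge2$. The integrals of finitely many solutions of $Lf=0$, known to accuracy $\xi$, determine every $k$-spike measure on a given compact set within $O_{k,L}(\xi^{1/(2k-1)})$. The exponent cannot be improved for any $L$.*

**Our techniques:** As in [HK18], we organize colliding spikes into a tree of clusters. At the scale of a small cluster, $L$ looks like the Laplacian, and complex Hermite interpolation on two-dimensional projections separates the subclusters. The difficulty is that the weights may cancel to high order, so an error that is small compared with the weights can still exceed the entire signal. We show inductively that a cluster of $t$ spikes acts on *all* solutions essentially through their derivatives of order less than $t$. This bounds each error by the signal itself.

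**Applications.** Finitely many Fourier coefficients on one sphere give the same exponent as all frequencies in the ball (Theorem 6.1). Location-scale Student mixtures have minimax rate $n^{-1/(4k-2)}$ for every fixed number of degrees of freedom (Theorem 6.2). For fixed $k$, they therefore need quadratically fewer samples than their Gaussian limit.

## 3 Preliminaries

A *$k$-spike measure* is $\sum_{i=1}^kw_i\delta_{y_i}$ with $w_i\in\mathbb C$ and $\sum_i|w_i|\le1$. It is a *mixture* if it is a probability measure. We write $B(y,r)$ for an open ball and $B_r=B(0,r)$. The form $\langle\cdot,\cdot\rangle$ is bilinear.

**Transportation distance.** Define
$$\|\sigma\|_T=\sup\Big\{\Big|\int g\,d\sigma\Big| : g:\mathbb R^d\to[-1,1]\text{ is 1-Lipschitz}\Big\},\qquad \operatorname{Tran}(\vartheta,\vartheta')=\|\vartheta-\vartheta'\|_T .$$
For mixtures on a bounded set, this is equivalent to the Wasserstein distance $W_1$, with a constant depending only on the diameter.

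**Lemniscates.** Let $D$ be a monic complex polynomial of degree $N$, and let $Z_t=\{z:|D(z)|\le t^N\}$. By Pólya's theorem [AZ18], the projection of $Z_t$ onto any line has length at most $4t$. Hence $Z_t$ has area at most $16t^2$. For $N\ge3$ it follows that
$$\int_{\mathbb C\setminus Z_\rho}\frac{dA}{|D|}\le\int_\rho^\infty Nt^{-N-1}\cdot16t^2\,dt\le48\rho^{2-N}.\tag{1}$$

**Elliptic operators.** An *elliptic operator* on an open set $\Omega\subset\mathbb R^d$ is
$$L=\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_ib_i\partial_i+c,$$
with real $C^\infty$ coefficients and $(a_{ij})$ symmetric positive definite. A *solution* is a complex-valued $f$ with $Lf=0$. The *$J$-jet* of $f$ at a point is the list of its derivatives of order at most $J$ there.

**Definition 3.1.** A family $\mathcal F$ of solutions on $\Omega$ is *rich* on $K\subset\Omega$ if the following holds for all $J$ and all distinct $y_1,\dots,y_l\in K$. Given a solution $g_a$ near each $y_a$, some $F\in\operatorname{span}\mathcal F$ has the same $J$-jet as $g_a$ at $y_a$ for every $a$.

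In other words, the equation accounts for every linear relation among the derivatives. Green functions, plane waves and Student kernels all form rich families (Appendix D).

## 4 An Efficient Algorithm for Holomorphic Moments

Let $\vartheta$ be a $k$-spike measure on the closed unit disc, with $k\ge2$, and let $M_j=\int z^j\,d\vartheta$. Put $\chi(z)=\min(1,\max(0,2-|z|))$. The absolute constant $C_0$ is fixed in Lemma A.1.

**Algorithm 1.** The input is $\xi>0$ and numbers $M_j'$ with $|M'_j-M_j|\le\xi$ for $0\le j\le 2k-1$.

1. Set $\rho=C_0\xi^{1/(2k-1)}$ and $\ell=1600\rho$. If $\ell>1$, output $0$.
2. With $A=(M'_{i+j})_{0\le i,j<k}$ and $b=(M'_{i+k})_{0\le i<k}$, find $\hat c\in\mathbb C^k$ minimizing $\|A\hat c+b\|_2^2+\xi^2\|\hat c\|_2^2$.
3. Find distinct $\zeta_1,\dots,\zeta_k$ such that the coefficients of $Q=\prod_j(z-\zeta_j)$ are within $\xi$, in $\ell_1$ norm, of those of $z^k+\sum_{j<k}\hat c_jz^j$.
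4. Let $P$ be the polynomial part of $Q(z)\sum_{j<2k}M'_jz^{-j-1}$. Set $\hat w_j=P(\zeta_j)/Q'(\zeta_j)$.
5. Draw a uniformly shifted square grid of side $\ell$. Let $\hat z_j$ be the center of the cell containing $\zeta_j$. Output $\hat\vartheta=\sum_j\chi(\hat z_j)\hat w_j\delta_{\hat z_j}$.

Step 3 is a standard approximate factorization [Pan02], followed by an arbitrarily small perturbation of the roots. The other steps take $O(k^3)$ arithmetic operations.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold.*

1. *With probability at least $0.99$, Algorithm 1 returns $\hat\vartheta$ with $\operatorname{Tran}(\hat\vartheta,\vartheta)\le C\xi^{1/(2k-1)}$. If $\vartheta$ is a mixture, a linear program of size $\operatorname{poly}(k)$ turns $\hat\vartheta$ into a $k$-spike mixture with the same guarantee.*
2. *Two $k$-spike measures on the disc whose moments $M_0,\dots,M_{2k-1}$ agree within $\xi$ are at distance at most $C\xi^{1/(2k-1)}$.*
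3. *For every $k\ge2$ and $\xi\le1$, some such pair is at distance at least $\frac12\xi^{1/(2k-1)}$.*

The proof is in Appendix A. The individual weights $\hat w_j$ may be very large, and only their sums over cells are controlled.

## 5 Moment-Transportation Inequalities for Elliptic Equations

### 5.1 The Two-Dimensional Problem

In the plane we can allow rough media and still keep the constant independent of $k$. We state the result in terms of the field outside the sources.

**Theorem 5.1.** *Let $q$ be real and measurable, with $|q|\le\Lambda$ on $B_3\subset\mathbb R^2$. Let $\vartheta,\vartheta'$ be $k$-spike measures on $\overline{B_1}$, with $k\ge2$. Suppose $u,u'\in L^2(B_3)$ satisfy $(\Delta+q)u=\vartheta$ and $(\Delta+q)u'=\vartheta'$. Then*
$$\operatorname{Tran}(\vartheta,\vartheta')\le C(\Lambda)\,\|u-u'\|_{H^1(B_3\setminus\overline{B_2})}^{1/(2k-1)} .$$

The proof is in Appendix B.

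### 5.2 Every Elliptic Equation in Dimension $d\ge2$

The general inequality also adapts to the size of the largest cluster.

**Theorem 5.2.** *Let $L$ be an elliptic operator on $\Omega\subset\mathbb R^d$, with $d\ge2$, and let $\mathcal F$ be rich on a compact set $K\subset\Omega$. Fix integers $2\le s\le N$ and a radius $\eta>0$. There exist $f_1,\dots,f_m\in\mathcal F$ and $C<\infty$ such that*
$$\|\sigma\|_T\le C\max_{j\le m}\Big|\int f_j\,d\sigma\Big|^{1/(s-1)}$$
*for every complex measure $\sigma$ of total variation at most $2$ that is supported on at most $N$ points of $K$, at most $s$ of which lie in any ball of radius $\eta$.*

Taking $N=s=2k$ gives, for all $k$-spike measures on $K$,
$$\operatorname{Tran}(\vartheta,\vartheta')\le C\max_{j\le m}\Big|\int f_j\,d(\vartheta-\vartheta')\Big|^{1/(2k-1)}.\tag{2}$$
If the spikes within each measure are more than $2\eta$ apart, we may take $s=2$, and the bound is linear.

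The exponent in (2) is optimal as soon as $K$ contains a segment. Along that segment, let
$$\vartheta_h^\pm=2^{2-2k}\sum_{\substack{0\le j\le 2k-1\\(-1)^j=\pm1}}\binom{2k-1}{j}\delta_{y+jhe},\tag{3}$$
where $e$ is a unit vector and $h\le1$ is small. These $k$-spike mixtures have supports at distance $h$, so $\operatorname{Tran}(\vartheta_h^+,\vartheta_h^-)\ge h$. Their difference acts as a finite difference of order $2k-1$. Hence its integral against $f$ has modulus at most $h^{2k-1}\sup_K|\partial_e^{2k-1}f|$.

**Proof sketch.** We attach to each cluster of $t$ spikes its moments against solutions that resemble harmonic polynomials of degree less than $t$. Richness bounds these moments for the outermost clusters by $O(\xi)$. Descending from scale $r$ to scale $h$ then loses a factor of at most $(r/h)^{s-1}$. So the net mass to be moved at scale $h$ is essentially $\min(1,\xi h^{1-s})$, and moving it costs $O(\xi^{1/(s-1)})$. The full proof is in Appendix C.

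## 6 Applications

The proofs for this section are in Appendix D.

### 6.1 Applications to Point Sources

**Theorem 6.1.** *Let $d\ge2$ and let $K\subset\mathbb R^d$ be compact. Inequality (2) holds with finitely many measurements of either of the following kinds.*

1. *Fourier coefficients $\int e^{i\kappa\langle\omega,y\rangle}d\vartheta(y)$ at one frequency $\kappa>0$, with directions $\omega$ in any prescribed nonempty open subset of the unit sphere.*
2. *Point values, in any prescribed ball $U$, of the solution of $\mathcal Lu=\vartheta$ in $\Omega_0$ with $u=0$ on $\partial\Omega_0$. Here $\Omega_0\supset K$ is a smooth bounded connected domain and $\overline U\subset\Omega_0\setminus K$. The operator $\mathcal L$ is elliptic near $\overline{\Omega_0}$, and its Dirichlet problem is uniquely solvable.*

### 6.2 Applications to Mixture Learning

We consider two families of densities:

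- **von Mises–Fisher:** $p_\theta(x)\propto e^{\langle\theta,x\rangle}$ on the unit sphere of $\mathbb R^d$, with $\theta\in\mathbb R^d$ and $d\ge2$.
- **Student:** $p_\theta(x)\propto(\beta^2+|x-\mu|^2)^{-(\nu+p)/2}$ on $\mathbb R^p$, with $\theta=(\mu,\beta)\in\mathbb R^p\times(0,\infty)$, for fixed $p\ge1$ and $\nu>0$.

**Theorem 6.2.** *For either family, fix $k$ and a compact parameter set $K$ with nonempty interior. Given $n$ samples from $\int p_\theta\,d\vartheta(\theta)$,*
$$\inf_{\hat\vartheta}\ \sup_{\vartheta}\ \mathbb E\operatorname{Tran}(\hat\vartheta,\vartheta)=\Theta\big(n^{-1/(4k-2)}\big),$$
*where $\vartheta$ ranges over $k$-spike mixtures on $K$.*

*For Cauchy mixtures ($p=\nu=1$), error $C_Kn^{-1/(4k-2)}$ is attained with probability $0.98$, where $C_K$ does not depend on $k$. The estimator uses $O(nk)$ operations followed by the procedure of Theorem 4.1.*

## 7 Concluding Remarks

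Restricting the moments to solutions of an elliptic equation does not change the worst-case exponent of the sparse moment problem. Two questions remain open. First, the numbers $C$ and $m$ in Theorem 5.2 come from a compactness argument, and we do not bound their growth with $k$. Second, our efficient algorithm covers only holomorphic moments. It would be interesting to attain the optimal exponent with $\operatorname{poly}(k)$ operations for the planar Helmholtz equation.

# Appendix

## A Missing Details from Section 4

Write $\vartheta=\sum_iw_i\delta_{z_i}$, and put
$$Q_0=\prod_i(z-z_i),\qquad R_0=\sum_i\frac{w_i}{z-z_i},\qquad R=\frac PQ,\qquad D=QQ_0 .$$
Near infinity, $R_0=\sum_{j\ge0}M_jz^{-j-1}$. We write $\|\cdot\|_1$ for the $\ell_1$ norm of the coefficients of a polynomial.

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that, if $\xi\le1$, then $|R-R_0|\le\rho^{2k-1}/|D|$ on $B_3$.*

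*Proof.* Let $c$ consist of the nonleading coefficients of $Q_0$. We have $\|Q_0\|_1\le2^k$ and $\int z^iQ_0\,d\vartheta=0$ for every $i$. So $\|Ac+b\|_\infty\le2^k\xi$, and the objective in Step 2 is at most $(k+1)4^k\xi^2$ at $c$. Consequently $\|\hat c\|_1\le2^{O(k)}$ and $\|A\hat c+b\|_\infty\le2^{O(k)}\xi$.

Since $|M_j'|\le2$, Step 3 preserves these bounds. Writing $Q=\sum_lq_lz^l$ and replacing $M'$ by $M$, we obtain
$$\|Q\|_1\le2^{O(k)},\qquad\Big|\sum_{l=0}^kq_lM_{i+l}\Big|\le2^{O(k)}\xi\quad(0\le i<k).$$

Consider the Laurent series of $QR_0-P$ at infinity. For $a\ge0$, the coefficient of $z^a$ is $\sum_{l>a}q_l(M_{l-a-1}-M'_{l-a-1})$. For $i\ge0$, the coefficient of $z^{-i-1}$ is $\sum_lq_lM_{i+l}$. Thus every coefficient of index at least $-k$ has modulus at most $2^{O(k)}\xi$.

The function $E=Q_0(QR_0-P)$ is a polynomial of degree less than $2k$. Since $\deg Q_0=k$, its coefficients involve only the Laurent coefficients just bounded. Hence $|E|\le2^{O(k)}\xi\le C_0^{2k-1}\xi$ on $B_3$. Finally, $R_0-R=E/D$. ∎

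**Proof of Theorem 4.1.** If $\ell>1$, the output has error at most $1<\ell$. Assume $\ell\le1$, so that $\xi\le1$.

Let $\Gamma$ be the union of the grid lines and let $Z=\{|D|\le\rho^{2k}\}$. By Pólya's theorem, $\Gamma$ meets $Z$ with probability at most $8\rho/\ell=1/200$. By Lemma A.1 and (1),
$$\mathbb E\Big[\ell\int_{(\Gamma\cap B_3)\setminus Z}|R-R_0|\,|dz|\Big]=2\int_{B_3\setminus Z}|R-R_0|\,dA\le96\rho .$$
By Markov's inequality, with probability at least $0.99$ the grid misses $Z$ and
$$\ell\int_{\Gamma\cap B_3}|R-R_0|\,|dz|\le19200\rho.\tag{4}$$

On this event no pole of $R$ or $R_0$ lies on $\Gamma$. For every cell $S$, the residue theorem gives
$$\sum_{\zeta_j\in S}\hat w_j-\vartheta(S)=\frac1{2\pi i}\oint_{\partial S}(R-R_0)\,dz .$$
Let $g$ be a test function for $\|\cdot\|_T$, and put $G=g\chi$. Then $G$ is 2-Lipschitz, equals $g$ on the unit disc, and vanishes outside $B_2$. Multiply the last identity by $G(z_S)$, where $z_S$ is the center of $S$, and sum over the cells.

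Each edge is traversed once in each direction. Its total coefficient therefore has modulus at most $2\ell$, and it is zero unless the edge lies in $B_3$. By (4),
$$\Big|\int g\,d\hat\vartheta-\sum_SG(z_S)\vartheta(S)\Big|=O(\rho).$$
The last sum is within $2\ell$ of $\int g\,d\vartheta$. Hence $\epsilon:=\operatorname{Tran}(\hat\vartheta,\vartheta)=O(\rho)$.

Now let $\vartheta$ be a mixture. Let $Y$ be the support of $\hat\vartheta$, or $\{0\}$ if that is empty. Testing with $\min(1,\operatorname{dist}(\cdot,Y))$ shows that moving every spike of $\vartheta$ to its nearest point in $Y$ changes $\vartheta$ by at most $2\epsilon$. So the mixture on $Y$ closest to $\operatorname{Re}\hat\vartheta$ is within $4\epsilon$ of $\vartheta$. As in the last step of [FL22], it is found by a linear program. This proves part 1.

For part 2, run the algorithm on the moments of one of the two measures. This input is valid for both, so with positive probability the output is close to both.

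For part 3, let $h=\xi^{1/(2k-1)}$ and $\omega=e^{2\pi i/(2k-1)}$, and set
$$\sigma=\frac12\Big(\delta_0-\frac1{2k-1}\sum_{j=1}^{2k-1}\delta_{h\omega^j}\Big).$$
Its moments of degree at most $2k-2$ vanish, and the next has modulus $\xi/2$. Testing with $\min(1,|z|)$ gives $\|\sigma\|_T\ge h/2$. Since $\sigma$ has $2k$ atoms and total variation $1$, it is a difference of two $k$-spike measures. ∎

## B The Two-Dimensional Inequality

We may assume $\Lambda\ge1$. Constants in this section depend only on $\Lambda$. Let $\partial,\bar\partial$ be the Wirtinger derivatives, and let $\mathcal A=B_3\setminus\overline{B_2}$. The next lemma is a standard use of Carleman's inequality.

**Lemma B.1.** *If $V\in H^1_{\rm loc}(B_3;\mathbb C^2)$ satisfies $|\bar\partial V|\le\Lambda|V|+g$, then*
$$\sup_{B_2}|V|\le C\big(\|V\|_{L^2(\mathcal A)}+\|g\|_{L^4(B_3)}\big).$$

*Proof.* The operator $X=\bar\partial-\tau z/2$ satisfies $X^*X-XX^*=\tau$. Applying this to $\phi e^{\tau|z|^2/2}$ gives, for compactly supported $\phi\in H^1$,
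$$\tau\int|\phi|^2e^{\tau|z|^2}\le\int|\bar\partial\phi|^2e^{\tau|z|^2}.$$
Take $\tau=4\Lambda^2$ and $\phi=\psi V$, where $\psi\in C_c^\infty(B_3)$ equals $1$ on $B_2$. The term $\Lambda|\phi|$ is absorbed by the left side. We obtain $\|V\|_{L^2(B_3)}\le C(\|V\|_{L^2(\mathcal A)}+\|g\|_{L^2})$.

The interior $L^2$ estimate for $\bar\partial$ now bounds $V$ in $H^1(B_{5/2})\subset L^4(B_{5/2})$. The interior $L^4$ estimate then bounds it in $W^{1,4}(B_2)\subset L^\infty(B_2)$. ∎

**Proof of Theorem 5.1.** Replace $u$ by $u-u'$. Write $\sigma=\vartheta-\vartheta'=\sum_{i=1}^Nw_i\delta_{z_i}$ with $N=2k$, and let $\xi\ge\|u\|_{H^1(\mathcal A)}$ be positive. We may assume $\xi\le1$. Since $q$ is real, we may also assume that $u$ and $\sigma$ are real.

Put $u_0=\frac1{2\pi}\sum_iw_i\log|z-z_i|$ and $v=u-u_0$. Then $\Delta v=-qu$, so $v\in H^2_{\rm loc}$. We bound $W=(u,\partial u)$ in two ways.

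First, $V=(v,\partial v)$ satisfies $\bar\partial V=(\overline{\partial v},-q(v+u_0)/4)$. Lemma B.1 with $g=\Lambda|u_0|$ gives $|V|\le C$ on $B_2$. Hence $|W|\le C+C\sum_i|w_i|/|z-z_i|$ there, and
$$\int_E|W|\,dA\le C\sqrt{\operatorname{area}(E)}\qquad\text{for every measurable }E\subset B_2.\tag{5}$$

Second, let $D=\prod_i(z-z_i)$. Since $D\,\partial u_0$ is a polynomial, $DW$ belongs to $H^1_{\rm loc}$. Away from the spikes, $\bar\partial(DW)=D\cdot(\overline{\partial u},-qu/4)$. Lemma B.1 with $g=0$ gives
$$|W|\le C\,4^N\xi/|D|\qquad\text{on }B_2.\tag{6}$$

Set $\rho=4\xi^{1/(N-1)}$. Use (5) on $Z_\rho\cap B_2$, and use (6) and (1) on the rest of $B_2$. This gives $\int_{B_2}|W|\,dA\le C\rho$. For a test function $g$, put $G=g\chi$. Then
$$\Big|\int g\,d\sigma\Big|=\Big|\int(-\nabla G\cdot\nabla u+qGu)\,dA\Big|\le C\int_{B_2}|W|\,dA\le C\rho .\qquad∎$$

## C The Inequality for General Elliptic Equations

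Let $L_y=\sum a_{ij}(y)\partial_i\partial_j$. Let $\mathcal H_j(y)$ be the space of homogeneous polynomials of degree $j$ annihilated by $L_y$. We write $\|P\|$ for the Euclidean norm of the coefficients of $P$.

We use two facts from Schauder theory [GT01, Chapter 6]. Both hold uniformly for $y\in K$ and small $r$.

- **Interior estimates.** A solution $f$ on $B(y,r)$ satisfies $r^{|\gamma|}|\partial^\gamma f|\le C_\gamma\sup|f|$ on $B(y,r/2)$.
- **Solvability.** $L_y$ maps the functions in $C^{N+2,1/2}(\overline{B_1})$ with zero boundary values isomorphically onto $C^{N,1/2}(\overline{B_1})$.

Comparing lowest-order terms in $Lf=0$ also gives the following observation.

$(*)$ If the Taylor terms of a solution at $y$ vanish in all degrees below $j$, then its term of degree $j$ lies in $\mathcal H_j(y)$.

### C.1 Two interpolation lemmas

The first lemma is a uniform version of a classical fact [Ber55].

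**Lemma C.1.** *There are $C$ and $0<r_0<\min(1,\operatorname{dist}(K,\partial\Omega))$ such that the following hold for all $y\in K$.*

1. *For $j<N$, there is a linear map $P\mapsto P^y$ from $\mathcal H_j(y)$ to solutions on $B(y,r_0)$, with $\|P^y\|_{C^N}\le C\|P\|$ and*
$$|P^y(x)-P(x-y)|\le C\|P\|\,|x-y|^{j+1}.$$
2. *Let $f$ be a solution near $y$, let $t\le N$, and let $r\le r_0$. There are $P_j\in\mathcal H_j(y)$ such that $f-\sum_{j<t}P_j^y$ has zero $(t-1)$-jet at $y$, and*
$$r^j\|P_j\|\le C\max_{|\gamma|<t}r^{|\gamma|}|\partial^\gamma f(y)| .$$

*Proof.* Substitute $x=y+r_0v$ and multiply $L$ by $r_0^2$. The resulting operator $\tilde L$ on $B_1$ differs from $L_y$ by $O(r_0)$ as a map from $C^{N+2,1/2}$ to $C^{N,1/2}$. For small $r_0$, it therefore has a uniformly bounded Dirichlet inverse.

Let $\mathcal H=\bigoplus_{j<N}\mathcal H_j(y)$. For $H\in\mathcal H$, put $\mathcal SH=H-\tilde L^{-1}(\tilde LH)$. Then $\tilde L\mathcal SH=0$ and $\|\mathcal SH-H\|_{C^N}=O(r_0)\|H\|$.

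Let $\mathcal TH$ be the orthogonal projection onto $\mathcal H$ of the degree $N-1$ Taylor polynomial of $\mathcal SH$ at $0$. Then $\mathcal T=I+O(r_0)$. Fix $r_0$ so small that $\|\mathcal T^{-1}\|\le2$.

For $P\in\mathcal H_j(y)$, the Taylor polynomial of $f=\mathcal S\mathcal T^{-1}P$ projects to $P$. The projection respects degrees, and by $(*)$ it fixes the lowest nonzero Taylor term. Thus the Taylor expansion of $f$ begins with $P$. Setting $P^y(x)=r_0^jf((x-y)/r_0)$ proves part 1.

For part 2, define $P_j$ successively as the degree $j$ Taylor term of $f-\sum_{i<j}P_i^y$. It lies in $\mathcal H_j(y)$ by $(*)$. Moreover, $\|P_j\|\le C\max_{|\gamma|=j}|\partial^\gamma f(y)|+C\sum_{i<j}\|P_i\|$. The bound follows by induction, since $r\le1$. ∎

The second lemma is where we use complex projections and the assumption $d\ge2$.

**Lemma C.2.** *Let $v_1,\dots,v_l\in\mathbb R^d$ be distinct, let $t_1,\dots,t_l\ge1$, and let $P\in\mathcal H_j(y)$ with $j<t_1$. There is a polynomial $H$ of degree less than $\sum_at_a$ with $L_yH=0$ such that $H-P(\cdot-v_1)$ has zero $(t_1-1)$-jet at $v_1$, and $H$ has zero $(t_a-1)$-jet at $v_a$ for $a\ge2$.*

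*Proof.* After a linear change of variables, $L_y=\Delta$. Consider vectors $\zeta=e+ie'$ with $e,e'$ orthonormal. Every polynomial in $\langle\zeta,x\rangle$ is harmonic.

The powers $\langle\zeta,x\rangle^j$ span the homogeneous harmonic polynomials of degree $j$, because that space is irreducible under the orthogonal group. For a dense set of $\zeta$, the numbers $z_a=\langle\zeta,v_a\rangle$ are distinct, and the corresponding powers still span. By linearity, we may assume $P=\langle\zeta,x\rangle^j$ for such a $\zeta$.

Hermite interpolation in $\mathbb C$ gives a polynomial $\varphi$ of degree less than $\sum_at_a$ with $\varphi(z)=(z-z_1)^j+O(|z-z_1|^{t_1})$ and $\varphi(z)=O(|z-z_a|^{t_a})$ for $a\ge2$. Take $H(x)=\varphi(\langle\zeta,x\rangle)$. ∎

### C.2 The cluster tree

Choose a sequence $f_1,f_2,\dots$ that is dense in $\mathcal F$ for the topology of $C^\infty(\Omega)$. It is still rich, since subspaces of a finite-dimensional jet space are closed. We replace $\mathcal F$ by this sequence.

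Suppose Theorem 5.2 fails. Then for every $n$ there is an admissible $\sigma_n$ with $\epsilon_n=\|\sigma_n\|_T>0$ and
$$\max_{j\le n}\Big|\int f_j\,d\sigma_n\Big|\le\xi_n:=(\epsilon_n/n)^{s-1}.$$
In particular, $\xi_n\to0$ and
$$\int F\,d\sigma_n=O(\xi_n)\qquad\text{for every fixed }F\in\operatorname{span}\mathcal F.\tag{7}$$
We will show that $\epsilon_n=O(\xi_n^{1/(s-1)})=O(\epsilon_n/n)$, which is a contradiction.

From now on we suppress $n$, and all asymptotics refer to $n\to\infty$. The notation $a=o(b)$ means $|a|\le\varepsilon b$ with $\varepsilon\to0$, so $b$ is allowed to vanish.

Pass to a subsequence along which the number of atoms is constant and every atom $x_i$ converges. Group the indices according to their limits, and call the groups *root clusters*. Each has at most $s$ elements.

For a cluster $S$, let $\sigma_S$ be the corresponding part of $\sigma$. Let $h_S$ be the diameter of its atoms, and let $y_S$ be its atom of smallest index. If $|S|\ge2$, pass to a subsequence along which $(x_i-y_S)/h_S$ converges for all $i\in S$. Grouping by these limits defines the *children* of $S$. There are at least two children, and each child $S'$ has $h_{S'}=o(h_S)$. We continue until only singletons remain.

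Define the size of $\sigma_S$ at scale $r$ by
$$M_S(r)=\max_{j<|S|}\ \max_{P\in\mathcal H_j(y_S),\ \|P\|\le1}\ r^{-j}\Big|\int P^{y_S}\,d\sigma_S\Big| .$$
Directly from the definition,
$$M_S(r)\le(r'/r)^{|S|-1}M_S(r')\qquad\text{for }r\le r'.\tag{8}$$

The following lemma is the main step.

**Lemma C.3.** *Every cluster $S$ has the following two properties.*

*(a) Let $r=r_n\in(0,r_0]$ satisfy $h_S=o(r)$. For any uniformly bounded sequence of solutions $f$ on $B(y_S,r)$,*
$$\int f\,d\sigma_S=O(M_S(r)).$$
*If also $r^{|\gamma|}\partial^\gamma f(y_S)\to0$ for all $|\gamma|<|S|$, the integral is $o(M_S(r))$.*

*(b) Every child $S'$ satisfies $M_{S'}(h_S)=O(M_S(h_S))$.*

*Proof.* We use induction from the leaves. If $\sigma_S=w\delta_y$, then $M_S(r)=|w|$ and $\int f\,d\sigma_S=wf(y)$, so the lemma holds. Now let $t=|S|\ge2$, and assume (a) for the children. Write $y=y_S$ and $h=h_S$, and let $y_\infty=\lim y$.

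*Proof of (b).* Put $M^*=\max_{S'}M_{S'}(h)$. If (b) fails, then $M^*>0$ and $M_S(h)=o(M^*)$ along a subsequence. Along a further subsequence, $M^*$ is attained at a fixed child $S_1$, a fixed degree $j<|S_1|$, and polynomials $P\to P_\infty\in\mathcal H_j(y_\infty)$. Thus $G=h^{-j}P^{y_{S_1}}$ satisfies
$$\Big|\int G\,d\sigma_{S_1}\Big|=M^* .$$

Let $S_1,\dots,S_l$ be the children, and let $v_a=\lim(y_{S_a}-y)/h$. Apply Lemma C.2 to $P_\infty$ and these points, with $t_a=|S_a|$. We get $H_\infty=\sum_{i<t}H_{i,\infty}$ with $H_{i,\infty}\in\mathcal H_i(y_\infty)$. Composing with linear maps that tend to the identity gives $H_i\in\mathcal H_i(y)$ with $H_i\to H_{i,\infty}$. Put
$$F=\sum_{i<t}h^{-i}H_i^{\,y}.$$
By the definition of $M_S$, we have $\int F\,d\sigma_S=O(M_S(h))=o(M^*)$.

On the other hand, Lemma C.1 gives, uniformly for $|v|\le4$,
$$F(y+hv)\to H_\infty(v),\qquad G(y+hv)\to P_\infty(v-v_1).$$
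By the interior estimates, all derivatives converge on $|v|<2$ as well. Hence the second assertion of (a), with $r=h$, applies to $F-G$ on $S_1$ and to $F$ on every other child. It gives
$$\int F\,d\sigma_S=\int G\,d\sigma_{S_1}+o(M^*).$$
The right side has modulus $(1+o(1))M^*$, a contradiction.

*Proof of (a).* By (a) for the children and (b), every uniformly bounded sequence of solutions $g$ on $B(y,2h)$ satisfies
$$\int g\,d\sigma_S=O(M_S(h)).\tag{9}$$

Given $f$, use Lemma C.1 to write $f=\sum_{j<t}P_j^y+g$. By the interior estimates, $r^j\|P_j\|=O(1)$. Under the additional hypothesis, $r^j\|P_j\|=o(1)$. So the sum contributes $O(M_S(r))$ or $o(M_S(r))$, respectively.

The remainder $g$ is a solution with zero $(t-1)$-jet at $y$. Its derivatives of order $t$ are $O(r^{-t})$ on $B(y,r/2)$. Hence $g=O((h/r)^t)$ on $B(y,2h)$. By (9) and (8),
$$\int g\,d\sigma_S=O\big((h/r)^tM_S(h)\big)=O\big((h/r)M_S(r)\big)=o(M_S(r)).\qquad∎$$

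**Lemma C.4.** *Every root cluster satisfies $M_S(r_0)=O(\xi)$.*

*Proof.* Let $M^*$ be the maximum of $M_S(r_0)$ over the roots, and suppose $\xi=o(M^*)$ along a subsequence. We may assume that $M^*=|\int G\,d\sigma_{S_1}|$ for a fixed root $S_1$, where $G=r_0^{-j}P^{y_{S_1}}$ and $\|P\|\le1$.

These solutions $G$ are uniformly bounded. Along a further subsequence, they converge with all derivatives to a solution $G_\infty$ near the limit point of $S_1$. By richness, some fixed $F\in\operatorname{span}\mathcal F$ has the $N$-jet of $G_\infty$ at this point and zero $N$-jet at the limit points of the other roots.

Apply Lemma C.3(a) with $r=r_0$ to $F-G$ on $S_1$ and to $F$ on the other roots. We get $|\int F\,d\sigma|=(1+o(1))M^*$, which contradicts (7). ∎

### C.3 Proof of Theorem 5.2

Start from Lemma C.4 and descend the tree, applying (8) and Lemma C.3(b) alternately. Since every cluster has at most $s$ elements, we obtain
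$$M_{S'}(h_S)=O(\xi h_S^{1-s})\qquad\text{whenever }S'\text{ is a child of }S.\tag{10}$$

Let $T(S)$ be the supremum of $|\int(g-g(y_S))\,d\sigma_S|$ over 1-Lipschitz $g$. The solution $1^{y_S}$ equals $1$ at $y_S$ and is $O(1)$-Lipschitz. Therefore
$$\Big|\int d\sigma_S\Big|\le M_S(r)+O(T(S))\qquad\text{for every }r.\tag{11}$$

Put $\tau=\xi^{1/(s-1)}$. We show by induction from the leaves that $T(S)=O(\tau)$. For singletons, $T(S)=0$. Otherwise,
$$T(S)\le\sum_{S'}\Big(T(S')+h_S\Big|\int d\sigma_{S'}\Big|\Big),$$
where the sum is over the children. When $h_S\le\tau$, each second term is at most $2\tau$. When $h_S>\tau$, (10) and (11) bound it by $O(\xi h_S^{2-s}+T(S'))$, which is $O(\tau)$ because $s\ge2$.

Finally, by (11) and Lemma C.4,
$$\|\sigma\|_T\le\sum_{\text{roots }S}\Big(T(S)+\Big|\int d\sigma_S\Big|\Big)=O(\tau+\xi)=O(\tau).$$
This is the contradiction announced in Section C.2. ∎

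## D Missing Details from Section 6

### D.1 Three rich families

Let $T=\sum_aT_a$, where $T_a$ is a linear combination of derivatives of order at most $J$ at $y_a$. By finite-dimensional duality, $\mathcal F$ is rich if every such $T$ that annihilates $\mathcal F$ also annihilates all solutions defined near the points $y_a$.

By $(*)$, the $J$-jets of local solutions at one point form a space of dimension at most $n_J=\sum_{j\le J}\dim\mathcal H_j$. This is also the dimension of the space of polynomials of degree at most $J$ restricted to a sphere in $\mathbb R^d$. Hence a family $\{f_x\}$ is rich if it has the following two properties.

- **(R1)** For every $y$ and $J$, the functions $x\mapsto\partial^\gamma f_x(y)$, $|\gamma|\le J$, span a space of dimension $n_J$.
- **(R2)** If $\sum_aT_af_x=0$ for all $x$, then $T_af_x=0$ for all $x$ and $a$.

**Plane waves.** Let $f_\omega(y)=e^{\kappa\langle\omega,y\rangle}$, where $\kappa\ne0$ is real or purely imaginary. These functions solve $\Delta f=\kappa^2f$. Let $\omega$ range over a nonempty open subset of the sphere. By analyticity, every linear relation on that subset extends to the whole sphere. Property (R1) follows from $\partial^\gamma f_\omega=(\kappa\omega)^\gamma f_\omega$.

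For (R2), suppose $\sum_aR_a(\omega)e^{\kappa\langle\omega,y_a\rangle}=0$ with polynomials $R_a$. Choose $\zeta=e+ie'$ as in Lemma C.2, so that the numbers $z_a=\langle\zeta,y_a\rangle$ are distinct. On the great circle $\omega=(t\zeta+t^{-1}\bar\zeta)/2$, $|t|=1$, the identity becomes
$$\sum_a\tilde R_a(t)\exp\big(\kappa(tz_a+\bar z_a/t)/2\big)=0,$$
where the $\tilde R_a$ are Laurent polynomials. It persists for all complex $t\ne0$.

Let $t\to\infty$ along a ray on which the numbers $\operatorname{Re}(\kappa tz_a)$ are distinct. If any term were nonzero, one term would dominate all the others. So every $\tilde R_a$ vanishes. Such great circles are dense, which proves (R2).

**Green functions.** In the setting of Theorem 6.1(2), $u(x)=\int G(x,y)\,d\vartheta(y)$. For $x\in U$, the functions $G(x,\cdot)$ are annihilated on $\Omega_0\setminus\overline U$ by the formal transpose $\mathcal L^t$. We use the duality argument of Lax and Malgrange [Lax56, Mal56].

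If $T$ annihilates these functions, then the Dirichlet solution of $\mathcal Lu_T=T$ vanishes on $U$. A solution on a connected open set that vanishes on a ball vanishes identically [Aro57]. Since $d\ge2$, the set $\Omega_0\setminus\{y_1,\dots,y_l\}$ is connected. So the distribution $u_T$ is supported on the points $y_a$. For every $g$ with $\mathcal L^tg=0$ near these points, $Tg=u_T(\mathcal L^tg)=0$. Thus the family is rich.

Together with Theorem 5.2, these two cases prove Theorem 6.1. ∎

**Student kernels.** Let $d=p+1$, $\lambda=(\nu+p)/2$ and $q_\theta(x)=\beta^2+|x-\mu|^2$. Direct differentiation shows that $f_x(\theta)=q_\theta(x)^{-\lambda}$ solves
$$\Delta_\mu f+\partial_\beta^2f+\frac{\nu+1}{\beta}\,\partial_\beta f=0 .$$

Put $v=(\mu-x,\beta)/q_\theta(x)\in\mathbb R^d$. As $x$ varies, $v$ covers the sphere $|v|^2=v_d/\beta$ except for the origin. We have
$$\frac{f_x(\theta+h)}{f_x(\theta)}=\big(1+2\langle v,h\rangle+|h|^2v_d/\beta\big)^{-\lambda}.\tag{12}$$
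The coefficient of $h^\gamma$ is a nonzero multiple of $v^\gamma$ plus a polynomial of lower degree in $v$. This proves (R1).

For (R2), write $T_af_x=R_a(x)\,q_{\theta_a}(x)^{-\lambda-J}$, where $R_a$ is a polynomial of degree at most $2J$. Restrict $x$ to a real line whose direction is not orthogonal to any nonzero $\mu_a-\mu_b$. On this line each $q_{\theta_a}$ has two nonreal roots, and different $a$ give different roots.

Continue the identity $\sum_aT_af_x=0$ analytically toward either root of $q_{\theta_a}$. The other terms stay bounded, so $R_a$ vanishes there to order at least $\lambda+J>J$. This gives more than $2J$ zeros, so $R_a$ vanishes on the line. Such lines cover $\mathbb R^p$, which proves (R2).

### D.2 Proof of Theorem 6.2

**Upper bound.** In both models $p_\theta(x)=c(\theta)f_x(\theta)$, where $c$ is smooth and positive and $\{f_x\}$ is rich for an elliptic operator $L$. Then $\{\theta\mapsto p_\theta(x)\}$ is rich for the elliptic operator $f\mapsto cL(f/c)$.

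The functions $\theta\mapsto\mathbb E_\theta\phi(X)$, with $\phi$ continuous and compactly supported, solve the same equation. They are annihilated by the same functionals $T$, so they also form a rich family. Hence (2) holds for the expectations of finitely many bounded statistics $\phi_1,\dots,\phi_m$.

Let $\hat\vartheta$ be a $k$-spike mixture on $K$ that minimizes the largest difference between these expectations and their sample averages. Let $\xi$ be the largest such difference for the true mixture. Then $\mathbb E\xi=O(n^{-1/2})$, and (2) gives $\operatorname{Tran}(\hat\vartheta,\vartheta)\le C(2\xi)^{1/(2k-1)}$. Jensen's inequality gives the upper bound.

**Lower bound.** For all $\theta,\theta'\in K$ and all $x$, we have $|\partial_e^{2k-1}p_\theta(x)|\le Cp_{\theta'}(x)$. For the von Mises–Fisher family this follows from compactness. For the Student family it follows from (12), because $v$ and the ratios $q_\theta/q_{\theta'}$ are bounded.

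The densities generated by the two mixtures in (3) therefore have $\chi^2$-divergence $O(h^{4k-2})$. Take $h$ to be a small multiple of $n^{-1/(4k-2)}$. The two laws of the sample are then within $1/2$ in total variation, and Le Cam's two-point bound gives risk $\Omega(h)$.

**Cauchy mixtures.** As in [McC96], identify $\theta$ with $\mu+i\beta$, and put $\psi(z)=(z-i)/(z+i)$. The Cauchy density is the Poisson kernel of the upper half-plane, so $\mathbb E_\theta\psi(X)^j=\psi(\theta)^j$.

Since $|\psi(X)|=1$, Chebyshev's inequality shows that, with probability $0.99$, the sample averages for $j<2k$ all have error at most $\xi=\sqrt{200k/n}$. Theorem 4.1 then recovers the image of $\vartheta$ under $\psi$ within $O(\xi^{1/(2k-1)})=O(n^{-1/(4k-2)})$, with an absolute constant. For $k=1$ we use the first sample moment directly.

Finally, project the output onto a disc $\{|z|\le r\}$ with $r<1$ that contains $\psi(K)$, and apply $\psi^{-1}$. The projection does not increase the error, and the Lipschitz constant of $\psi^{-1}$ on this disc depends only on $K$. ∎

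## E Other Related Work

For clustered spikes on the line, sharp super-resolution bounds from a full band of frequencies appear in [BGY19], and Prony's method is analyzed in [KDB24]. For equal weights, [HMLM25] recover the spikes from moments through elementary symmetric polynomials and obtain sharp local rates. The passage from moment inequalities to minimum-distance estimators is surveyed in [NW26].

The reduction of a planar elliptic equation to a $\bar\partial$ inequality goes back to Carleman, Bers and Vekua; see [KSW15] for a quantitative use. Polynomial weights in planar Carleman estimates appear in [DF90].
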